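# Hierarchical Clustering of Bounded-Degree Graphs Beyond the Cheeger Barrier with Slightly Sublinear Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Known sublinear algorithms for clustering sparse graphs either assume that the input is built from good expanders or lose a square root through Cheeger's inequality. We show that this loss is not forced by $o(n)$ query complexity.

Let $G$ be any $n$-vertex graph of constant maximum degree. Given an upper bound $\omega n^2$ on its Dasgupta cost, we provide oracle access to a hierarchical clustering of cost $\widetilde O(\omega^{4/7-\epsilon})n^2$, for any fixed $\epsilon>0$. Given that $G$ has a balanced cut with at most $\eta n$ edges, we provide access to a cut with $\widetilde O(\eta^{2/3})n$ edges and at least half the balance. Preprocessing reads $o(n)$ adjacency lists whenever $\omega,\eta\ge n^{-o(1)}$, and $O(n/\log\log n)$ lists whenever $\omega,\eta\geq 2^{-\log^{0.9}n}$. Each query then reads $O(n^{\delta})$ lists, for any fixed $\delta>0$. The guarantees improve on the square root once $\omega$ and $\eta$ are below an inverse polylogarithm. All bounds concern query complexity, not running time.

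## 1 Introduction

A basic question about a large graph is how much of it must be read to learn its cluster structure. Work on this question began with expansion testing [GR11] and has led to *clustering oracles*, which report the cluster of a given vertex after inspecting a small part of the input [GKL+21].

These algorithms use random walks, and they share a limitation. A walk may need $1/\varphi^2$ steps to mix in a graph of conductance $\varphi$, and in that time it may cross a cut of conductance $\varphi^2$. Accordingly, the known testers distinguish conductance $\varphi$ only from conductance about $\varphi^2$ [CS10, KS11, NS10]. Flow algorithms avoid this *Cheeger barrier* [LR99], but they read the whole graph.

The barrier matters most for hierarchical clustering, where the clusters near the root are poor expanders. Kapralov, Kumar, Lattanzi and Mousavifar [KKLM23] get around it for graphs with a planted hierarchy that has good expanders at the bottom and well-separated conductances at consecutive levels. They prove that the spectral gap of every cluster in such a graph is linear in its conductance. This leaves the following question.

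> Can a hierarchical clustering oracle beat the Cheeger barrier on every bounded-degree graph, while reading a vanishing fraction of it?

We answer it affirmatively for a wide range of costs.

**Theorem 1** (Informal version of Theorem 2)**.** *Given $\omega\ge n^{-o(1)}$ and a constant-degree graph of Dasgupta cost at most $\omega n^2$, one can read $o(n)$ adjacency lists and then provide oracle access to a tree of cost $\widetilde O(\omega^{0.57})n^2$.*

### 1.1 Problem Statement and Main Definitions

The input $G=(V,E)$ has vertex set $[n]$ and maximum degree at most a constant $d$. A *probe* returns the adjacency list of one vertex. We write $\partial S$ for the set of edges leaving $S$. The notation $\widetilde O$ hides factors polylogarithmic in $n$, and hidden constants may depend on parameters declared to be fixed.

**Definition 1** (Dasgupta cost [Das16])**.** Let $T$ be a rooted tree with leaf set $V$. Each edge of $G$ pays the number of leaves below the lowest common ancestor of its endpoints. The total is $\mathrm{COST}(T)$, and $\mathrm{OPT}(G)=\min_T\mathrm{COST}(T)$.

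**Definition 2** (Oracle)**.** An oracle preprocesses $G$ and then answers queries about a single object, determined by $G$ and the random bits. For a set, a query returns whether a given vertex belongs to it. For a tree, it returns the names of the clusters containing the vertex.

The factor that we save over reading the graph is
$$R(\gamma)=\max\left\{1,\ \log\frac{\log n}{\log(\gamma^{-1}\log n)}\right\}.$$
It tends to infinity for $\gamma\ge n^{-o(1)}$, and it is $\Omega(\log\log n)$ for $\gamma\ge 2^{-\log^{0.9}n}$.

### 1.2 Main Result

**Theorem 2.** *Fix $d$ and $\delta,\epsilon>0$. There is an oracle which, given $\omega\in(0,1/2]$ and a graph with $\mathrm{OPT}(G)\le\omega n^2$, with probability at least $2/3$ provides access to a tree $T$ with*
$$\mathrm{COST}(T)\le\widetilde O(\omega^{4/7-\epsilon})\,n^2 .$$
*It makes $O(n/R(\omega))$ probes in preprocessing and $O(n^\delta)$ probes per query.*

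For a single cut the exponent is better.

**Theorem 3.** *Fix $d$ and $\delta,\beta>0$, and let $\eta\in(0,1/2]$ be given. There is an oracle which either reports failure or provides access to a set $S'$ with*
$$\min(|S'|,n-|S'|)\ge\beta n/2,\qquad |\partial S'|\le\widetilde O(\eta^{2/3})\,n,$$
*except with probability $1/n$. If some $S$ has $\beta n\le|S|\le n/2$ and $|\partial S|\le\eta n$, the oracle provides such an $S'$ with probability at least $2/3$. It makes $O(n/R(\eta))$ probes in preprocessing and $O(n^\delta)$ probes per query.*

Both results follow from Theorem 4 in Section 4, which coarsens an arbitrary bounded-degree graph while approximately preserving any given partition.

The results have three limitations. The saving in probes is small. Computation and memory are not sublinear, and some steps use exhaustive search. Finally, we do not reach the natural goal of exponent $1-o(1)$ in either theorem, and we do not know whether it is attainable with $o(n)$ probes.

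### 1.3 Related Work

**Relation to hierarchical clustering.** With full access to the graph, Dasgupta cost has an $O(\sqrt{\log n})$-approximation [CC17]. The query algorithms of [AKLP22] apply to all graphs but are not sublinear in $n$. The oracle of [KKLM23] gives a constant factor in time about $\mathrm{poly}(k)\,n^{1/2+O(\gamma)}$ on $(k,\gamma)$-hierarchically clusterable graphs. The algorithm of [KKL+25] estimates the cost of a clusterable graph from labeled seeds. On those classes, both are much faster and more accurate than our oracle.

**Relation to expansion testing.** The quadratic gap appears in testers for expansion [CS10, KS11, NS10], for clusterability [CPS15, CKK+18], and for large induced expanders [PS26]. The local sparsest cut algorithm of [MW26], in the adjacency matrix model, also loses a square root. Local flow algorithms avoid the loss when they are given a set that substantially overlaps the target [OZ14]. We know of no published $o(n)$-probe algorithm for balanced cuts or Dasgupta cost on all bounded-degree graphs with an exponent above $1/2$.

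**Sources of the techniques.** Rounding by exponential clocks is from [KT02, BNS13]. Diffusions were used to build partition oracles in [KSS21]. Bounding the distance between neighboring walk distributions by entropy is a known method [BDKY15], and the square-root loss in Lemma 3 is in the spirit of the improved Cheeger inequality [KLL+13]. We also use well-linked decompositions [Räc02, GRST21], bidirectional PageRank estimation [LBG16], and a variant of the divisible sandpile [LP09]. Our contribution is the two-round construction, together with the proof that the region obstructing it is small and can be read.

## 2 Technical Overview

**One round.** Run a walk that stops after about $t$ steps, and assign each vertex to a sample from its stopping distribution, using shared randomness. The resulting cells have $\widetilde O(n/\sqrt t)$ boundary edges in total. Moving a cut onto cell boundaries increases its size by a factor $\widetilde O(\sqrt t)$. For a cut with $\eta n$ edges, balancing these two terms gives the Cheeger bound $\sqrt\eta\,n$.

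**Two rounds.** A small cell can be read completely and split into well-linked nodes. Contracting such nodes costs only a logarithmic factor. A second round on the contracted graph then reduces the boundary to $\widetilde O(n/t)$.

Large cells cannot be read, and they have already lost a factor $\sqrt t$. We therefore never let the second walk pass through them. They only absorb it, at rate $1/\sqrt t$ per edge, and with this rate the losses of the two rounds add instead of multiplying. The result is $\widetilde O(\sqrt t\,\eta+1/t)n$ edges, which is $\widetilde O(\eta^{2/3})n$ for $t=\eta^{-2/3}$.

**Cells of intermediate size.** To optimize over the large cells we sample about one edge per cell, and each sample requires reading many small cells. This is sublinear only if large cells are polynomially larger than small ones. A general graph has no such gap.

We create a gap by reading all cells whose size lies in a randomly chosen window. The difficulty is that their neighborhoods get read too. We show that a walk from a uniform vertex meets the regions of only $O(1)$ windows in expectation. Indeed, the scale to which the walk spreads is unlikely to increase along its path, and by time reversal it is also unlikely to decrease. A sandpile process then reads one region with only a constant factor overhead.

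## 3 Preliminaries

We assume that $n$ is large. "With high probability" means with probability $1-n^{-5}$. If such an event fails, the algorithm stops at its probe bound and answers arbitrarily. This changes the expectations below by $O(1)$.

Given $\gamma\le\rho\le1$ with $\gamma\le1/2$, set
$$t=1/\rho,\qquad \zeta=(\gamma/\log n)^3,\qquad B=\zeta^{-20}.$$

A *labeling* is a map $\chi:V\to[n]$. We write $\mathrm{cut}(\chi)$ for the number of edges whose endpoints have different labels, and $\mathrm{dist}(\chi,\chi')$ for the number of vertices where two labelings differ.

**Definition 3** (Layout)**.** A layout partitions $V$ into *nodes* and *sinks*. Each vertex $v$ in a node has a weight $w(v)\in[t^{-1/2},d+1]$, which is at least the number of edges from $v$ that leave its node. There are two kinds of *exits*:

- Each vertex $v$ of a node is an *ordinary exit* of that node, with rate $w(v)/t$.
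- Each edge from a node to a sink is a *port* of that node, with rate $t^{-1/2}$.

In the *trivial layout*, every vertex is a node of weight $d$ and there are no sinks.

An exit $u$ has rate $\kappa_u$ and node $x_u$. Let $\kappa(x)$ be the total exit rate of node $x$. Let $e(x,y)$ be the number of edges between distinct nodes, $\deg(x)=\sum_y e(x,y)$, and $D(x)=\deg(x)+\kappa(x)$. Sums over $x,y$ range over ordered pairs. By definition,
$$\deg(x)\le t\,\kappa(x),\qquad |x|\le t^{3/2}\kappa(x),\qquad \#\{\text{ports of }x\}\le\sqrt t\,\kappa(x).\tag{1}$$

The *walk* at $x$ moves to $y$ with probability $e(x,y)/D(x)$, and ends through an exit $u$ of $x$ with probability $\kappa_u/D(x)$. Let $p_x$ be the distribution of its exit when it starts at $x$, and let $\Delta(x,y)=\|p_x-p_y\|_1$. Define the symmetric positive definite operator
$$(Mf)(x)=\kappa(x)f(x)+\sum_y e(x,y)\,(f(x)-f(y)).$$
It satisfies $\sum_x(Mf)(x)=\sum_x\kappa(x)f(x)$, and it maps the function $x\mapsto p_x(u)$ to $\kappa_u\mathbb 1_{x_u}$.

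**Definition 4** (Rounding)**.** Give each exit an independent clock $\xi_u\sim\mathrm{Exp}(1)$, and let $\pi(x)$ minimize $\xi_u/p_x(u)$.

Then $\pi(x)$ has law $p_x$, and the minimum value is an $\mathrm{Exp}(1)$ variable independent of $\pi(x)$. Moreover,
$$\Pr[\pi(x)=u\ne\pi(y)]\le|p_x(u)-p_y(u)|+p_x(u)\,\Delta(x,y).\tag{2}$$
Indeed, both nodes choose $u$ if $\xi_u/\min(p_x(u),p_y(u))$ is smaller than $\xi_{v}/\max(p_x(v),p_y(v))$ for every $v\neq u$. This has probability at least $\min(p_x(u),p_y(u))/(1+\Delta(x,y))$.

A *lookup* of a vertex returns either the name of its sink, or its node together with that node's adjacency lists. The next lemma is proved in Appendix A.

**Lemma 1** (Local rounding)**.** *Suppose that lookups cost at most $C\ge1$ probes, and let $J\ge1$. After $nCB/J$ expected probes, one can evaluate, with $JCB$ probes per node, a map $\tilde\pi$ from nodes to exits such that:*

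1. *$\Pr[\tilde\pi(x)\ne\pi(x)]\le\zeta$ for every node $x$.*
2. *With high probability, for every exit $u$, the union of the nodes mapped to $u$ (the **cell** of $u$) has at most $B/\xi_u$ vertices.*

For $v\in X\subseteq V$, let $w_X(v)$ be $t^{-1/2}$ plus the number of edges from $v$ to $V\setminus X$.

**Lemma 2** (Well-linked decomposition)**.** *From the adjacency lists of $X$ one can deterministically partition $X$ into sets $Y$ with $\sum_Y w_Y(Y)\le 8\,w_X(X)$ and the following property. For any labeling, the vertices of $Y$ outside its heaviest label class have total weight $w_Y$ at most $10\ln n$ times the number of cut edges inside $Y$.*

*Proof.* Let $\theta=1/\ln n$. Split a current set $Y$ whenever some $S\subset Y$ has weight $s\le w/2$, where $w=w_Y(Y)$, and has $m<\theta s/5$ edges to $Y\setminus S$. The new weights are $s+m\le0.6w$ and $w-s+m\le w$. Since $0.6^\theta\le1-0.4\theta$,
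$$(s+m)^{1+\theta}+(w-s+m)^{1+\theta}\le w^\theta(w+2m-0.4\theta s)\le w^{1+\theta}.$$
So $\sum_Y w_Y(Y)^{1+\theta}$ never increases. All weights are within a factor $n^2$ of each other, and $n^{2\theta}<8$, which gives the first claim. For the second, every label class other than the heaviest has at most half the weight. Apply the stopping condition to each of them and sum. $\square$

## 4 Coarsening Arbitrary Graphs

We measure how much a labeling $\chi'$ overfills the classes of $\chi$ by
$$\mathrm{over}(\chi',\chi)=\sum_i\big(|\chi'^{-1}(i)|-|\chi^{-1}(i)|-\gamma n\big)_+.$$

**Theorem 4.** *Fix $d$ and $\delta\in(0,1/4]$. There is $c_0>0$ such that the following holds for $n^{-c_0}\le\gamma\le\rho\le1$ with $\gamma\le 1/2$. After $O(n/R(\gamma))$ expected probes, one obtains a partition of $V$ into blocks, whose names lie in a known set of size $N$. The block of a vertex can be found with $Q\le n^\delta$ probes, and $NQ\le n/B$. For each labeling $\chi$ fixed in advance, there is a labeling $\chi'$, constant on blocks and using only labels of $\chi$, with*
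$$\mathbb E\,\mathrm{cut}(\chi')\le\widetilde O\big(\rho^{-1/2}\,\mathrm{cut}(\chi)+\rho n\big),\qquad
\mathbb E\,\mathrm{over}(\chi',\chi)\le\widetilde O(\rho^{-3/2})\,\mathrm{cut}(\chi)+\gamma n .$$

### 4.1 Algorithm

For $i\ge0$, *window* $i$ consists of the thresholds
$$a_i=B^{9\cdot14^i},\qquad b_i=a_i^2,\qquad c_i=b_i^7=a_{i+1}.$$
Let $\ell$ be the number of windows with $c_i\le n^\delta$. If $c_0$ is small enough, then $\ell\ge1$ and $\ell=\Omega(R(\gamma))$. Let $k$ be a sufficiently large multiple of $\log n$.

In the trivial layout, define the *spread* of $x$ at scale $K$ by
$$\psi_K(x)=\Pr[\xi_{\pi(x)}\le1/K]=\sum_u p_x(u)\left(1-e^{-1/(Kp_x(u))}\right).$$
Steps 1–3 below use the trivial layout, and their roundings use Lemma 1 with $C=1$ and $J=B^3$.

**Algorithm 1** (Coarsen)

1. **Test.** Draw $k$ independent roundings. Let $\hat\psi_K(x)$ be the fraction of them in which the exit of $x$ has clock at most $1/K$. This implicitly defines
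$$Y_i=\{x:\hat\psi_{a_i}(x)\ge0.49,\ \hat\psi_{c_i}(x)\le0.06\}.$$
Choose one of the $\ell$ windows uniformly at random, and write $a,b,c,Y$ for its data.
2. **Read.** From each vertex, independently with probability $B^{-7}$, start a walk. If it visits $Y$, place mass $4B^7$ at its first vertex in $Y$. Let $z$ be the resulting vector and let $f=\text{Sandpile}(z)$. Choose $\tau$ uniformly in $(0,1)$ and set $W=\{x:f(x)>\tau\}$.
3. **First round.** Draw $k$ fresh roundings $\tilde\pi_1,\dots,\tilde\pi_k$. Tag each $x\notin W$ with $(j,\tilde\pi_j(x))$, where $j$ is the first index for which the clock of $\tilde\pi_j(x)$ lies outside $(1/c,1/b]$. A tag class with clock at most $1/c$ is a sink. The *pieces* are $W$ and the connected components of the other tag classes.
4. **Refine.** Split each piece into nodes by Lemma 2. Give each vertex $v$ of a node $x$ the weight $w_x(v)$.
5. **Second round.** Round this layout by Lemma 1 with $C=b^2$ and $J=b^3$. Form three kinds of blocks:
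   - each sink, together with the cells of all ports leading to it;
   - the cell of each ordinary exit with clock at most $1/c$;
   - $\lceil2/\gamma\rceil$ *buckets*, among which the remaining cells are distributed independently and uniformly.

Only $W$ and its nodes are built explicitly. Everything else is evaluated on demand.

**Algorithm 2** (Sandpile$(z)$)

1. Set $\mathcal S=\emptyset$, $m=z$ and $f=0$.
2. While some $v\notin\mathcal S$ has $m(v)\ge1$, probe $v$, add it to $\mathcal S$, and discard one unit of its mass. Let the rest of its mass follow the law of the walk until it exits or steps outside $\mathcal S$. Add mass that exits at $x$ to $f(x)$, and add mass that arrives at $y\notin\mathcal S$ to $m(y)$. Set $m(v)=0$.
3. Return $f$.

### 4.2 Rounding Loses a Square Root of the Walk Length

This subsection proves the estimate that we use in both rounds. Fix a layout and give arbitrary labels to its nodes and exits. Write $x\nsim y$ when labels differ, and use brackets for indicators. Define
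$$\sigma=\sum_{x,y}e(x,y)[x\nsim y]+\sum_u\kappa_u[u\nsim x_u],\qquad g(x)=\Pr[\pi(x)\nsim x].$$

**Lemma 3.**

1. *$\sum_x\kappa(x)g(x)\le\sigma$.*
2. *Suppose that $\Gamma\ge0$, $0\le h\le A$, and $\sum_y e(x,y)\Gamma(x,y)^2\le2(Mh+\kappa)(x)$ for every $x$. Then*
$$\sum_{x,y}e(x,y)\,g(x)\,\Gamma(x,y)\le\sqrt{2(A+1)t}\;\sigma.$$
*This applies to $\Gamma=\Delta$ with $A=O(\log n)$.*
3. *$\sum_{x,y}e(x,y)\Pr[\pi(x)\nsim x,\ \pi(x)\ne\pi(y)]\le O(\sqrt{t\log n})\,\sigma$.*

*Proof.* Let $f_u(x)=p_x(u)[u\nsim x]$, so that $g=\sum_uf_u$. We claim that $Mf_u\le s_u$, where
$$s_u(x)=\kappa_u[x=x_u][u\nsim x]+\sum_ye(x,y)[x\nsim y]\,p_y(u).$$
If $u\sim x$, then $f_u(x)=0$ and $(Mf_u)(x)\le0$. Otherwise,
$$(Mf_u)(x)=\kappa_u[x=x_u]+\sum_ye(x,y)\,p_y(u)[u\sim y],$$
and $u\sim y$ forces $x\nsim y$. This proves the claim. Also $s_u\geq0$ and $\sum_u\|s_u\|_1=\sigma$. Summing over $u$ and $x$ gives item 1.

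**Proof of item 2.** By symmetry of $M$ and item 1,
$$\sum_{x,y}e(x,y)g(x)\Gamma(x,y)^2\le2\langle Mg,h\rangle+2\sigma\le2(A+1)\sigma.$$
By (1), $\sum_{x,y}e(x,y)g(x)\le t\sigma$. The Cauchy–Schwarz inequality gives the bound.

For $\Gamma=\Delta$, let $h(x)$ be the Shannon entropy of $p_x$ in nats. The distribution $p_x$ is a mixture of the $p_y$, with weights $e(x,y)/D(x)$, and of a distribution on the exits of $x$. The entropy of a mixture is the average, over its components, of their entropy plus their divergence from the mixture. Hence
$$D(x)h(x)\ge\sum_ye(x,y)\big(h(y)+\mathrm{KL}(p_y\|p_x)\big).$$
Pinsker's inequality now gives $(Mh)(x)\ge\frac12\sum_ye(x,y)\Delta(x,y)^2$.

**Proof of item 3.** By (2) and item 2, it remains to bound
$$\sum_{x,y}e(x,y)\sum_{u\nsim x}|p_x(u)-p_y(u)|.$$
Pairs with $x\nsim y$ contribute at most $2\sigma$. For the other pairs, the inner sum equals $\sum_u|f_u(x)-f_u(y)|$. Put $\nu=n^{-4}$. Taking the inner product of $Mf_u\le s_u$ with $\ln(1+f_u/\nu)$ gives
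$$\frac12\sum_{x,y}e(x,y)\frac{(f_u(x)-f_u(y))^2}{f_u(x)+f_u(y)+\nu}\le\|s_u\|_1\ln(1+1/\nu).$$
If $\sigma=0$, then $g=0$ and there is nothing to prove. Otherwise $\sigma\ge t^{-3/2}$, so
$$\sum_u\sum_{x,y}e(x,y)\big(f_u(x)+f_u(y)+\nu\big)\le2t\sigma+O(n^2\nu)\le3t\sigma.$$
Apply Cauchy–Schwarz over the triples $(u,x,y)$. $\square$

### 4.3 Reading the Vertices of Intermediate Spread

We work in the trivial layout, where $\kappa=d/t$ is constant. The matrix $P(x,u)=p_x(u)$ equals $\kappa M^{-1}$, so it is symmetric and stochastic. Call $x$ *medium* if $\psi_b(x)\ge0.99$ and $\psi_c(x)\le0.01$. Our goal is Lemma 7, which shows that Step 2 is cheap and covers every medium vertex.

**Lemma 4.** *The spread $\psi_K(x)$ is nonincreasing in $K$, and:*

1. *The walk from $x$ visits $\{\psi_K\ge\theta\}$ with probability at most $\psi_K(x)/\theta$.*
2. *Every set $U$ satisfies $p_x(U)\le1-\psi_K(x)+|U|/K$.*
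3. *If $\psi_K(x)\le1/2$, some set $U_x$ of size at most $5K$ has $p_x(U_x)\ge0.49$.*

*Proof.* Monotonicity is immediate. The function $F(p)=p(1-e^{-1/(Kp)})$ is concave and nonnegative. So $\psi_K$, set to zero when the walk ends, is a nonnegative supermartingale along the walk. This gives item 1. Item 2 follows from $F(p)\le\min(p,1/K)$. For item 3, take $U_x=\{u:p_x(u)\ge1/(5K)\}$ and note that $\psi_K(x)\ge(1-e^{-5})(1-p_x(U_x))$. $\square$

By Lemma 1 and Hoeffding's inequality, with high probability all estimates in Step 1 are accurate to within $0.01$. We condition on the test roundings and on this event. Then, for every $i$,
$$\{\psi_{a_i}\ge0.5,\ \psi_{c_i}\le0.05\}\subseteq Y_i\subseteq\{\psi_{a_i}\ge0.48,\ \psi_{c_i}\le0.07\}.\tag{3}$$

Let $\mu$ be the sum, over all starting vertices, of the law of the walk. It has total mass $n$. A trajectory $(x_0,\dots,x_r)$ has mass
$$\kappa\prod_{j<r}e(x_j,x_{j+1})\Big/\prod_{j\le r}D(x_j),$$
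so $\mu$ is invariant under reversal. Let $\mathrm{cap}(U)=\mu(\text{the walk visits }U)$. The expected number of visits to $u$ from $x$ is $p_x(u)D(u)/\kappa$. Summing over $x$ gives
$$\mathrm{cap}(U)\le(t+1)|U|.\tag{4}$$

**Lemma 5.** *$\sum_{i<\ell}\mathrm{cap}(Y_i)\le3n/2$.*

*Proof.* Let $Y_{>i}=\bigcup_{j>i}Y_j$. Since $a_j\ge c_i$ for $j>i$, (3) gives $Y_{>i}\subseteq\{\psi_{c_i}\ge0.48\}$. By Lemma 4, a walk from $Y_i$ visits $Y_{>i}$ with probability at most $0.07/0.48<1/6$. So the trajectories that visit $Y_i$ and later $Y_{>i}$ have mass at most $\mathrm{cap}(Y_i)/6$. By reversal, the same holds for the opposite order.

The trajectories that visit $Y_i$ and never visit $Y_{>i}$ therefore have mass at least $\frac23\mathrm{cap}(Y_i)$. These sets of trajectories are disjoint for different $i$. $\square$

The next lemma ensures that a sparse sample of walks is enough to reach every medium vertex.

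**Lemma 6.** *Let $x$ be medium and let $X=\{u:p_x(u)>B^{-8}\}$. With probability at least $0.7$, the last visit to $Y$ of the walk from $x$ is outside $X$.*

*Proof.* By (3), $x\in Y$. Let $X'$ consist of the neighbors of $X$ and the vertices from which the walk visits $X$ with probability more than $0.01$. Since $|X|\le B^8$, (4) gives $|X'|\le(100(t+1)+d)B^8\le B^9/500$. By Lemma 4, every set of at most $b/100$ vertices has $p_x$-measure at most $0.02$.

Let $y$ be the first vertex of the walk outside $Y$, if there is one. By (3), $\psi_c(y)>0.05$ or $\psi_a(y)<0.5$. Consider four events.

- *The walk ends in $X$.* This has probability at most $0.02$.
- *The vertex $y$ exists and $\psi_c(y)>0.05$.* By Lemma 4, this has probability at most $0.2$.
- *The vertex $y$ lies in $X'$ and $\psi_a(y)<0.5$.* The walk then ends in the set $U_y$ of Lemma 4 with conditional probability at least $0.49$. The union of these sets has size at most $5a|X'|\le b/100$. So the event has probability at most $0.02/0.49<0.05$.
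- *The vertex $y$ lies outside $X'$, and the walk from $y$ visits $X$.* This has probability at most $0.01$.

Suppose that none of them occurs. If $y$ does not exist, the last visit to $Y$ is the end of the walk, which is outside $X$. If $y$ exists, then $y\notin X'$. Hence neither the predecessor of $y$ nor any later vertex lies in $X$, and the last visit to $Y$ is one of these vertices. $\square$

**Lemma 7.** *The call to Sandpile makes at most $6n/\ell$ expected probes, and it probes every vertex of $W$. With high probability, $W$ contains every medium vertex. For every outcome of $z$, the function*
$$\Gamma(x,y)=\Pr_\tau[W\text{ separates }x\text{ from }y]$$
*satisfies the hypothesis of Lemma 3(2) with $A=1$.*

*Proof.* Sandpile probes exactly $\mathcal S$, and each probe discards a unit of mass. So $|\mathcal S|\le\|z\|_1$. For a fixed window, $\mathbb E\|z\|_1=4\,\mathrm{cap}(Y)$, and Lemma 5 gives the probe bound. The vector $f$ is supported on $\mathcal S$, so $W\subseteq\mathcal S$.

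By the Markov property, Sandpile maintains the identity $Pz=f+P(m+\mathbb 1_{\mathcal S})$. At termination $0\le m+\mathbb 1_{\mathcal S}\le1$. Therefore
$$f\ge Pz-1,\qquad Mf\ge-\kappa.\tag{5}$$

**Coverage.** For $u\in Y$, let $\lambda(u)=\mu(\text{the first visit to }Y\text{ is at }u)$. Reversing trajectories shows that the walk from $u$ makes no further visit to $Y$ with probability $\kappa\lambda(u)/D(u)$. Multiplying by the expected number of visits to $u$ gives
$$\Pr_x[\text{the last visit to }Y\text{ is at }u]=p_x(u)\lambda(u).$$
Let $x$ be medium. The mass placed outside $X$ contributes to $(Pz)(x)$ a sum of independent terms in $[0,4/B]$. By Lemma 6, the mean of this sum is $4\sum_{u\in Y\setminus X}p_x(u)\lambda(u)\ge2.8$. A Chernoff bound and a union bound give $(Pz)(x)\ge2$ for all medium $x$, with high probability. By (5), $f(x)\ge1$, so $x\in W$.

**Boundary.** Write $\bar s=\min(s,1)$. Then $\Gamma(x,y)=|\overline{f(x)}-\overline{f(y)}|$. The function $\Phi(s)=\bar s-\bar s^2/2$ is concave on $[0,\infty)$. It satisfies $0\le\Phi'\le1$, $\Phi(s)\ge s\Phi'(s)$, and
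$$\Phi(s)-\Phi(r)\ge\Phi'(s)(s-r)+\tfrac12(\bar s-\bar r)^2.$$
For $h=\Phi\circ f$ this yields
$$(Mh)(x)\ge\Phi'(f(x))\,(Mf)(x)+\tfrac12\sum_ye(x,y)\Gamma(x,y)^2.$$
By (5), the first term is at least $-\kappa$. $\square$

### 4.4 Quality of the First Round

If $x$ is not medium, then $\psi_b(x)-\psi_c(x)<0.99$. Each rounding in Step 3 therefore gives it an acceptable clock with probability at least $0.01-\zeta$. By Lemma 7, with high probability every vertex outside $W$ receives a tag.

**Lemma 8.** *The nodes built in Step 4 have expected total weight $\widetilde O(n/\sqrt t)$. For every labeling $\chi$ fixed in advance, there is a labeling $\chi_1$, constant on nodes and on sinks, such that:*

1. *$\chi_1$ cuts at most $O(\log n)\,\mathrm{cut}(\chi)$ edges between nodes.*
2. *$\mathbb E\,\mathrm{cut}(\chi_1)\le\widetilde O(\sqrt t)\,\mathrm{cut}(\chi)+O(k\zeta n)$.*
3. *$\mathbb E\,\mathrm{dist}(\chi,\chi_1)\le\widetilde O(t)\,\mathrm{cut}(\chi)+O(k\zeta n)$.*

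*Proof.* Condition on $z$. The threshold $\tau$ and the $k$ fresh roundings are independent. In each count below, replacing the maps $\tilde\pi_j$ by the exact maps $\pi_j$ affects $O(k\zeta n)$ vertices and edges in expectation.

Call an edge *separated* if $W$ or one of the $k$ roundings separates its endpoints. Every edge leaving a piece or a sink is separated. Apply Lemma 3 to the trivial layout, with one label on all nodes and another on all exits. Then $g\equiv1$ and $\sigma=dn/t$. Items 2 and 3, together with Lemma 7, bound the expected number of separated edges by $\widetilde O(n/\sqrt t)$. Lemma 2 now gives the weight bound.

Define $\chi_1$ by giving each node its heaviest label, and giving the sink with tag $(j,u)$ the label $\chi(u)$. An edge cut by $\chi_1$ joins different parts of the layout, and it is either cut by $\chi$ or has a relabeled endpoint. By Lemma 2, the relabeled vertices in nodes have total weight at most $10\ln n\cdot\mathrm{cut}(\chi)$. This proves item 1. Since weights are at least $t^{-1/2}$, it also bounds the contribution of these vertices to items 2 and 3.

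For the sinks, apply Lemma 3 to the trivial layout with nodes and exits labeled by $\chi$, so that $\sigma=2\,\mathrm{cut}(\chi)$. A vertex $x$ in a sink is relabeled only if $\pi_j(x)\nsim x$ for some $j$. The expected number of such vertices is at most $k\sum_xg(x)\le kt\sigma$. For a fixed $j$, independence bounds the probability that $\pi_j(x)\nsim x$ and the edge $xy$ is separated by
$$\Pr[\pi(x)\nsim x,\ \pi(x)\ne\pi(y)]+g(x)\big(2k\Delta(x,y)+\Gamma(x,y)\big).$$
Here we used (2), summed over $u$. By Lemmas 3 and 7, the sum over all $j$ and all edges is $\widetilde O(\sqrt t)\,\sigma$. $\square$

### 4.5 Proof of Theorem 4

**Correctness.** Condition on the layout of Step 4, and label its nodes by $\chi_1$. Give each ordinary exit the label of its node, and each port the label of its sink. Ports have rate $t^{-1/2}$, so Lemma 8 gives
$$\sigma\le O(\log n)\,\mathrm{cut}(\chi)+t^{-1/2}\,\mathrm{cut}(\chi_1),\qquad
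\mathbb E\,\sigma\le\widetilde O(1)\,\mathrm{cut}(\chi)+O(k\zeta n/\sqrt t).\tag{6}$$
This is the step where the loss of the first round is cancelled.

Let $\chi_2$ agree with $\chi_1$ on sinks and give each node the label of the exit chosen for it in Step 5. Then $\chi_2$ is constant on every block other than the buckets. As before, we may analyze the exact rounding at an additive cost of $O(\zeta n)$.

An edge cut by $\chi_2$ but not by $\chi_1$ is of one of two kinds.

- It joins two nodes with different exits, and one of them is relabeled. By Lemma 3(3), there are $\widetilde O(\sqrt t)\,\sigma$ such edges in expectation.
- It is a port of a relabeled node. By (1) and Lemma 3(1), there are at most $\sqrt t\,\sigma$ such edges in expectation.

Likewise, at most $\sum_x|x|g(x)\le t^{3/2}\sigma$ vertices are relabeled in expectation. Combining this with (6), Lemma 8 and $tk\zeta=o(\gamma)$, we get
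$$\mathbb E\,\mathrm{cut}(\chi_2)\le\widetilde O(\sqrt t)\,\mathrm{cut}(\chi)+\gamma n,\qquad
\mathbb E\,\mathrm{dist}(\chi,\chi_2)\le\widetilde O(t^{3/2})\,\mathrm{cut}(\chi)+\gamma n.\tag{7}$$

Next we bound the boundary of the buckets. Apply Lemma 3 with one label on all ordinary exits and another on all nodes and ports. Now $\sigma$ is the total weight divided by $t$, so $\mathbb E\,\sigma=\widetilde O(n/t^{3/2})$. The same two estimates show that the cells of ordinary exits have expected total boundary $\widetilde O(n/t)=\widetilde O(\rho n)$.

By Lemma 1, each cell placed in a bucket has at most $Bc\le\sqrt n$ vertices. So, with high probability, every bucket has at most $\gamma n$ vertices. Let $\chi'$ agree with $\chi_2$ outside the buckets. Then give the nonempty buckets labels one at a time, each time choosing a label that is so far used less often than in $\chi$. Such a label exists as long as some vertex is unlabeled.

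A class that receives a bucket exceeds its size in $\chi$ by at most $\gamma n$. Hence $\mathrm{over}(\chi',\chi)\le\mathrm{dist}(\chi,\chi_2)$. Every newly cut edge leaves a bucket. Together with (7), this proves both inequalities.

**Probes in preprocessing and in queries.** The $2k$ roundings of Steps 1 and 3 cost at most $2kn/B^2\le n/B$ expected probes to prepare. Evaluating all of them at one vertex costs at most $B^5$. A walk visits at most $t+1$ vertices in expectation, so the walks of Step 2 cost $O(nB^{-7}tB^5)\le n/B$. Sandpile costs at most $6n/\ell$.

A lookup inside $W$ needs no probes. Outside $W$ we compute the tag. If it is not the tag of a sink, its clock exceeds $1/b$, so the piece has at most $Bb$ vertices. Breadth-first search finds it with $O(bB^6)\le b^2$ probes, which justifies $C=b^2$. Step 5 then costs $nB/b\le n/B$ expected probes to prepare, and a block is found with $Q=b^6\le n^\delta$ probes.

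A block is named by a bucket, or by a vertex whose clock is at most $1/c$ in one of $k+1$ roundings. With high probability there are at most $N=Bn/c$ names. Hence $NQ=Bn/b\le n/B$. Since $B\geq\log n\ge\ell$, the total expected preprocessing cost is $O(n/\ell)=O(n/R(\gamma))$. $\square$

### 4.6 Bounding Dasgupta Cost (Proofs of Theorems 2 and 3)

We may assume that $\delta\le1/4$. If the value of $\gamma$ chosen below is smaller than $n^{-c_0}$, the probe bound is $O(n)$, and we read the graph and solve the problem exactly. Otherwise we use Theorem 4, and report failure if preprocessing exceeds ten times the bound on its expected cost.

Let $\Lambda$ be a sufficiently large polylogarithmic factor. By Markov's inequality, with probability at least $0.9$ the bounds
$$\mathrm{cut}(\chi')\le\Lambda\big(\rho^{-1/2}\mathrm{cut}(\chi)+\rho n\big),\qquad
\mathrm{over}(\chi',\chi)\le\Lambda\big(\rho^{-3/2}\mathrm{cut}(\chi)+\gamma n\big)\tag{8}$$
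hold simultaneously for any $\log_2n$ pairs $(\chi,\rho)$ fixed in advance.

**Searching over block labelings.** We allow an additional label $\bot$, whose vertices become singleton classes. Sample $O(N\gamma^{-2}\log n)$ vertices, and find their blocks and the blocks of their neighbors. This takes $O(n/\log n)$ probes, because $NQ\le n/B$. Apply Hoeffding's inequality and a union bound over the $(n+1)^N$ block labelings. With high probability, the sample estimates the cut size and all class sizes of every block labeling to within $\gamma n$. We can then optimize without further probes.

*Proof of Theorem 3.* Take $\rho=\Lambda^2\eta^{2/3}$ and $\gamma=\eta/\Lambda^2$. If $\rho>1$, any bisection suffices. Otherwise, search for a block labeling with two labels whose estimated class sizes are at least $0.7\beta n$ and whose estimated cut is at most $3\Lambda\rho n$. Report failure if there is none. When the estimates are accurate, any labeling found has the required properties.

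Suppose that $S$ exists, and let $\chi$ be the corresponding labeling. By (8), $\mathrm{cut}(\chi')\le2\Lambda\rho n$ and $\mathrm{over}(\chi',\chi)=o(n)$. Both classes of $\chi'$ then have at least $\beta n-o(n)$ vertices, so the search succeeds. $\square$

*Proof of Theorem 2.* Take $\gamma=\omega/(10\Lambda)$. Apply Theorem 4 for each of the constantly many values
$$\rho_j=2\Lambda\,\omega^{2/7+j\epsilon},\qquad j\ge0,\quad 2/7+j\epsilon\le2/3.$$
We may assume that $\rho_0\le1$. Otherwise $\omega$ is at least inverse polylogarithmic, and every tree satisfies the claim.

Let $q$ range over the powers of two in $[2,\omega^{-4/7}]$. Let $\chi_q$ label the vertices by the maximal clusters of size at most $n/q$ in an optimal tree. Every edge cut by $\chi_q$ pays more than $n/q$ in that tree, so $\mathrm{cut}(\chi_q)\le q\omega n$.

We claim that one of our coarsenings has a block labeling with classes of size at most $3n/q$ and with $\widetilde O(q\,\omega^{4/7-\epsilon})n$ cut edges. Note that a class of $\chi_q'$ larger than $3n/q$ contributes more than half its size to $\mathrm{over}(\chi'_q,\chi_q)$.

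**Case $q\le\omega^{-2/7}$.** Here $\omega^{2/3}\le(q^2\omega)^{2/3}\le\omega^{2/7}$. Let $\rho$ be the smallest $\rho_j$ that is at least $2\Lambda(q^2\omega)^{2/3}$. Then
$$\rho\le2\Lambda\,q\cdot q^{1/3}\omega^{2/3-\epsilon}\le2\Lambda\,q\,\omega^{4/7-\epsilon}.$$
By (8), $\mathrm{cut}(\chi_q')\le2\Lambda\rho n$ and $\mathrm{over}(\chi'_q,\chi_q)\le n/q$. So no class is larger than $3n/q$.

**Case $q>\omega^{-2/7}$.** Let $\rho=\rho_0\le2\Lambda q\,\omega^{4/7}$. Since $\rho^{-3/2}q\omega\le q\,\omega^{4/7}$, both quantities in (8) are $\widetilde O(q\,\omega^{4/7})n$. Relabel every class larger than $3n/q$ by $\bot$. This affects at most $2\,\mathrm{over}(\chi'_q,\chi_q)$ vertices, and cuts at most $d$ further edges for each. The claim follows.

For each $q$, take the block labeling of least estimated cut among those whose estimated class sizes are at most $4n/q$. It defines a partition $\mathcal P_q$ with parts of size at most $5n/q$ and with $\widetilde O(q\,\omega^{4/7-\epsilon})n$ cut edges.

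Level $j$ of the tree $T$ is the common refinement of $\mathcal P_2,\mathcal P_4,\dots,\mathcal P_{2^j}$, and the last level consists of singletons. An edge first cut by $\mathcal P_q$ pays at most $10n/q$. An edge cut by no $\mathcal P_q$ pays $O(\omega^{4/7}n)$. Therefore
$$\mathrm{COST}(T)\le\sum_q\frac{10n}{q}\cdot\widetilde O(q\,\omega^{4/7-\epsilon})\,n+O(\omega^{4/7}n^2)=\widetilde O(\omega^{4/7-\epsilon})\,n^2.$$
A query needs one block from each coarsening, so it makes $O(n^\delta)$ probes. $\square$

## A Local Rounding (Proof of Lemma 1)

We adapt the bidirectional estimator of [LBG16]. Assign clocks in advance to the at most $(d+1)n$ potential exits, namely the vertices and the positions in adjacency lists. With high probability all clocks exceed $n^{-8}$. Two lookups decide whether a potential exit is an exit. We estimate the *scores* $p_x(u)/\xi_u$ and return an exit with the largest estimate.

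**Preprocessing.** For each exit $u$, we maintain nonnegative vectors $q_u,r_u$ with
$$p_x(u)=q_u(x)+(M^{-1}r_u)(x)\quad\text{for all }x,$$
starting from $q_u=0$ and $r_u=\kappa_u\mathbb 1_{x_u}$. While some node $y$ has $r_u(y)>J\xi_uw(y)/t$, we *push*: with $s=r_u(y)/D(y)$, we add $s\mathbb 1_y$ to $q_u$ and subtract $sM\mathbb 1_y$ from $r_u$.

Since $\kappa_u\le w(x_u)$, exits with $\xi_u\ge t/J$ need no pushes, and we do not examine them. A push at $y$ needs at most $w(y)$ lookups. By (1), it lowers $\|r_u\|_1$ by at least $r_u(y)/(t+1)$. So exit $u$ costs $O(Ct^2/(J\xi_u))$ probes. As $\mathbb E\big[\xi_u^{-1}[\xi_u\ge n^{-8}]\big]=O(\log n)$, the expected total is $O(nCt^2\log n/J)\le nCB/J$.

**Evaluation.** The walk from $x$ ends through an ordinary exit of $y$ with probability $M^{-1}(x,y)\,w(y)/t$. Consider the variable that equals $t\,r_u(y)/(w(y)\xi_u)$ in this event, and equals zero if the walk ends through a port. It lies in $[0,J]$, and its mean is $(M^{-1}r_u)(x)/\xi_u$.

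Let $\theta=\zeta^3/200$, and let $S_1\ge S_2$ be the two largest scores at $x$. Average the variable over $O(J\theta^{-2}\log n)$ walks and add $q_u(x)/\xi_u$. By a Chernoff bound, with high probability every score at every node is estimated to within $\theta(1+S_1)$. The random bits used for a node are fixed once, so the answers are consistent.

To simulate a step from $y$, choose among its ordinary exits, at their rates, and its boundary edges, at rate one each. Look up the far end of a chosen edge. If it lies in a node, move there. If it lies in a sink, exit with probability $t^{-1/2}$ and otherwise try again. Each attempt ends the walk with probability at least $1/(t+1)$, so a walk needs $O(t\log n)$ lookups with high probability.

An exit that was not examined in preprocessing has a nonzero estimate only if some walk ended at its node $y$. That estimate is at most $(d+1)t/(w(y)\xi_u)$. We treat it as zero when $\xi_u>(d+1)t/(\theta w(y))$, which adds an error of at most $\theta$. The node $y$ has at most $2\sqrt t\,w(y)$ vertices and boundary edges, so with high probability only $O(t^{3/2}/\theta)$ of them remain to be checked. An evaluation therefore makes $O(JC\theta^{-3}t^{3/2}\log^2n)\le JCB$ probes, and all errors are at most $2\theta(1+S_1)$.

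**Proof of item 1.** The variable $1/S_1$ is $\mathrm{Exp}(1)$. Given the winning exit, $1/S_2-1/S_1$ is exponential with rate at most one. So, with probability at least $1-\zeta$, we have $S_1\ge\zeta/2$ and $1/S_2-1/S_1\ge\zeta/2$. In that case
$$S_1-S_2\ge\zeta^2S_1/8>4\theta(1+S_1),$$
and the true winner is returned.

**Proof of item 2.** With high probability $S_1\ge1/(20\ln n)$ at every node, so the returned exit has score at least $1/(30\ln n)$. Thus $\tilde\pi(x)=u$ implies $p_x(u)\ge\xi_u/(30\ln n)$. Since $\sum_x\kappa(x)p_x(u)=\kappa_u\le d+1$, (1) bounds the size of the cell by $30(d+1)t^{3/2}\ln n/\xi_u\le B/\xi_u$. $\square$
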